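# Exact Penalization of Differential Equations with Parameters via Gronwall's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dem'yanov, Giannessi and Karelin stated that, in the problem of choosing optimal parameters for a system of ordinary differential equations, the $L_2$-norm of the residual is an exact penalty whenever it is Lipschitz. We show that this statement is false as printed, even if the cost is Lipschitz too, and we give a short proof of a corrected theorem. The penalty is exact if the cost is Lipschitz and the state derivative of the right-hand side is bounded by an integrable function of time. It is also exact, with no global Lipschitz assumption, if for some penalty parameter the set where the penalized cost is below the optimal value is bounded. When an optimal parameter exists, the latter condition is also necessary. The proof needs only Gronwall's inequality and the existence and continuation of solutions.

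**Key words:** Optimal parameters, Exact penalty function, Gronwall's inequality, Necessary optimality conditions.

**Mathematics Subject Classification (2020):** 49K15, 49J52, 90C48.

## 1. Introduction

An exact penalty replaces a constrained problem by a single unconstrained problem with the same minimizers. Dem'yanov, Giannessi and Karelin [1] applied this idea to a system of differential equations with parameters. Their main result, Theorem 1, asserts that the $L_2$-norm of the residual is an exact penalty provided it is Lipschitz. They estimate the gradient of the penalty term and refer to general penalization theory for the rest.

The closest complete proof known to us is that of Dolgopolik and Fominyh [2, Theorem 3], which uses additional boundedness assumptions. It differentiates the penalty term, bounds the resolvent of a Volterra operator, deduces a uniform rate of descent, and applies an exactness theorem in complete metric spaces. Their result also covers control functions, local minimizers and stationary points. Here, as in the theorem of [1], only parameters and global minimizers are considered. The recent paper [3] also relies on rates of descent.

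Our proof needs none of these four steps. We keep the parameter fixed and compare an arbitrary curve with the solution of the system (Section 2). This device is classical: the estimate is the single-valued case of Filippov's theorem [4], which Clarke [5, Chapter 3] used to penalize the dynamics near an optimal arc. In Section 3 we show that it gives global exactness in a few lines.

The statement printed in [1] cannot be proved, because it is false (Example 1). Theorem 1 below obtains its conclusion under either of two other hypotheses. The first is a repaired Lipschitz condition. The second is a boundedness condition which holds in every problem that has a minimizer and for which the conclusion is true. It is modelled on Dolgopolik's localization principle [6, 7], which is valid in finite dimensions but fails for general infinite-dimensional problems. We finish by deriving the necessary optimality condition of [1], with a corrected adjoint equation.

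## 2. Approximate solutions of systems with parameters

Fix $T>0$ and $x_0\in\mathbb R^n$. As in [1], let $f:\mathbb R^n\times\mathbb R^m\times\mathbb R\to\mathbb R^n$ be continuous together with its partial derivatives $f_x$ and $f_A$. We study the system

$$\dot x=f(x,A,t),\qquad x(0)=x_0. \tag{1}$$

Let $C[0,T]$ be the space of continuous $\mathbb R^n$-valued functions on $[0,T]$. We write $|\cdot|$ for the Euclidean and operator norms and $\|\cdot\|$ for the $L_2$-norm. The space $X:=C[0,T]\times\mathbb R^m$ carries the norm $\max\{\|z\|,|A|\}$.

With a pair $[z,A]\in X$ we associate its curve, its residual and the penalty term:

$$x(t):=x_0+\int_0^t z(\tau)\,d\tau,\qquad r(t):=z(t)-f(x(t),A,t),\qquad \varphi(z,A):=\|r\|.$$

The set $\Omega:=\{[z,A]\in X:\varphi(z,A)=0\}$ consists of the pairs whose curves solve (1) on $[0,T]$. We assume throughout that $\Omega\ne\emptyset$, but solutions may blow up for some values of $A$.

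We use two textbook facts [8, Chapters II and III]. First, (1) has a unique maximal solution, and this solution reaches $t=T$ unless it becomes unbounded. Second, if $u\ge0$ is continuous, $L\ge0$ is integrable and $u(t)\le a+\int_0^tLu\,d\tau$ on $[0,s]$, then $u(s)\le a\exp\int_0^sL\,d\tau$ (Gronwall's inequality).

LEMMA 1. *Let $[z,A]\in X$ and $0<\delta\le\infty$. Suppose that $|f_x(\xi,A,t)|\le L(t)$ whenever $t\in[0,T]$ and $|\xi-x(t)|\le\delta$, where $L$ is integrable. Put*

$$M:=\sqrt T\,\exp\int_0^TL(t)\,dt .$$

*If $M\varphi(z,A)<\delta$, then the solution $y$ of (1) with the same parameter $A$ exists on $[0,T]$, and*

$$|y(t)-x(t)|\le M\varphi(z,A)\qquad\forall t\in[0,T]. \tag{2}$$

*Proof.* Suppose that $y$ exists and satisfies $|y-x|\le\delta$ on $[0,s]\subset[0,T]$. We have $\dot y-\dot x=f(y,A,t)-f(x,A,t)-r$ and $\int_0^T|r|\,dt\le\sqrt T\,\|r\|$. Hence

$$|y(t)-x(t)|\le\sqrt T\,\varphi(z,A)+\int_0^tL(\tau)\,|y(\tau)-x(\tau)|\,d\tau\qquad\forall t\in[0,s].$$

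Gronwall's inequality gives $|y(s)-x(s)|\le M\varphi(z,A)<\delta$. So the continuous function $|y-x|$, which vanishes at $0$, never reaches $\delta$, and (2) holds as long as $y$ exists. In particular $y$ stays bounded, and therefore exists on all of $[0,T]$. □

## 3. Optimization of parameters: exactness of the penalty

Let $F:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $F'$. The problem is to minimize over $\Omega$ the functional

$$J(z):=\int_0^TF(x(t))\,dt .$$

Put $J^*:=\inf_\Omega J<+\infty$ and

$$\psi_\lambda(z,A):=J(z)+\lambda\varphi(z,A).$$

We call the penalty *exact* if there is $\lambda_0\ge0$ such that, for every $\lambda\ge\lambda_0$, the minimizers of $\psi_\lambda$ on $X$ are precisely the minimizers of $J$ on $\Omega$. This is the conclusion of [1, Theorem 1].

Suppose that Lemma 1 applies to $[z,A]$, and that $|F'(\xi)|\le K$ whenever $|\xi-x(t)|\le\delta$ for some $t$. Since $[\dot y,A]\in\Omega$, estimate (2) yields

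$$J^*\le J(\dot y)\le J(z)+KTM\,\varphi(z,A). \tag{3}$$

For $R>0$ let

$$B_R:=\{[z,A]\in X:\ |A|\le R,\ \ |x(t)|\le R\ \ \forall t\in[0,T]\}.$$

Every bounded subset of $X$ lies in some $B_R$, because $|x(t)|\le|x_0|+\sqrt T\,\|z\|$.

LEMMA 2. *For every $R>0$ there is $C_R\ge0$ such that $J^*\le J+C_R\,\varphi$ on $B_R$.*

*Proof.* Let the constants $L$ and $K$ bound $|f_x|$ and $|F'|$ for $|\xi|\le R+1$, $|A|\le R$, $t\in[0,T]$. Let $M$ be as in Lemma 1, and put

$$b:=T\min_{|\xi|\le R}F(\xi),\qquad C_R:=M\max\{KT,\ J^*-b\}.$$

At a point of $B_R$ where $M\varphi<1$, use (3) with $\delta=1$. At a point where $M\varphi\ge1$, we have $J^*-J\le J^*-b\le C_R/M\le C_R\,\varphi$. □

THEOREM 1. *The penalty is exact under either of the following conditions.*

(a) *$F$ is Lipschitz, and there is an integrable function $L$ such that $|f_x(\xi,A,t)|\le L(t)$ for all $\xi\in\mathbb R^n$, $A\in\mathbb R^m$, $t\in[0,T]$.*

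(b) *For some $\mu\ge0$ the set $N_\mu:=\{[z,A]\in X:\psi_\mu(z,A)<J^*\}$ is bounded, or merely lies in some $B_R$.*

*In case (a) one may take any $\lambda_0>KT^{3/2}\exp\int_0^TL\,dt$, where $K$ is a Lipschitz constant of $F$. Conversely, if the penalty is exact and $J$ attains its minimum on $\Omega$, then (b) holds.*

*Proof.* If $J^*=-\infty$, neither problem has a minimizer, so let $J^*$ be finite. Each condition gives a constant $C\ge0$ such that

$$J^*\le J+C\varphi\quad\text{on }X. \tag{4}$$

In case (a) this is (3) with $\delta=\infty$ and $C=KTM$. In case (b) take $C=\max\{C_R,\mu\}$. Then (4) holds on $B_R$ by Lemma 2, and outside $B_R$ by the definition of $N_\mu$.

Let $\lambda>C$. By (4), $\psi_\lambda\ge J^*+(\lambda-C)\varphi$ on $X$, while $\psi_\lambda=J$ on $\Omega$. Hence $\inf_X\psi_\lambda=J^*$, and this value is attained exactly where $\varphi=0$ and $J=J^*$. Thus the penalty is exact.

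Conversely, if a minimizer of $J$ on $\Omega$ also minimizes $\psi_{\lambda_0}$ on $X$, then $N_{\lambda_0}$ is empty, and (b) holds. □

The hypothesis printed in [1, Theorem 1] is that $\varphi$ is Lipschitz on $X$. The cost is denoted there by the similar letter $\phi$, so one might suspect a misprint. The next example refutes both readings at once.

EXAMPLE 1. *There is a problem with smooth bounded data in which $J$ and $\varphi$ are both Lipschitz on $X$ and $J$ attains its minimum on $\Omega$, but no point of $\Omega$ minimizes $\psi_\lambda$ for any $\lambda\ge0$.*

*Proof.* Let $n=m=T=1$, $x_0=0$, and

$$f(x,A,t)=\frac{2xt}{x^2+t^2+e^A},\qquad F(x)=-\sin x .$$

Clearly $|J(z_1)-J(z_2)|\le\|z_1-z_2\|$. With $D:=x^2+t^2+e^A$ we have, for $t>0$,

$$|f|\le1,\qquad |f_A|=\frac{|f|\,e^A}{D}\le1,\qquad |f_x|=\frac{2t\,|t^2+e^A-x^2|}{D^2}\le\frac{2t}{D}\le\frac2t .$$

Hardy's inequality [9, Theorem 327] states that $\|t^{-1}\int_0^tv\,d\tau\|\le2\|v\|$. Therefore

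$$\begin{aligned}|\varphi(z_1,A_1)-\varphi(z_2,A_2)|&\le\|z_1-z_2\|+\Big\|\frac2t\int_0^t(z_1-z_2)\,d\tau\Big\|+|A_1-A_2|\\&\le5\|z_1-z_2\|+|A_1-A_2| .\end{aligned}$$

So both functionals are Lipschitz. They remain so if $z$ is measured in the uniform norm.

For every $A$ the solution of (1) is $x\equiv0$. Hence $J^*=0$, and every point of $\Omega$ is optimal. Now take $z\equiv1$, so that $x(t)=t$. By dominated convergence,

$$\psi_\lambda(1,A)=\cos1-1+\lambda\Big\|\frac{e^A}{2t^2+e^A}\Big\|\longrightarrow\cos1-1<0\qquad(A\to-\infty).$$

Since $\psi_\lambda=0$ on $\Omega$, no point of $\Omega$ minimizes $\psi_\lambda$. □

Thus the integrable bound in (a) cannot be replaced even by $2/t$. Nor can the assumption on $F$ be dropped: for $n=T=1$, $x_0=0$, $f=0$ and $F(x)=-x^2$, the constant functions $z\equiv c$ give $\psi_\lambda=-c^2/3+\lambda|c|$, which is unbounded below.

Condition (b) can hold when both parts of (a) fail.

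EXAMPLE 2. *For $n=m=T=1$, $x_0=0$, $f=A+x^2$ and $F(x)=(x-1)^2$ the penalty is exact, although the solutions of (1) blow up for large $A$.*

*Proof.* The choice $A=0$ shows that $J^*\le1$. So on $N_1$ we have $\|x-1\|<1$ and $\|r\|<1$. Then $\|x\|\le2$ and $|x(t)-At|\le\|x\|^2+\|r\|\le5$. It follows that $|A|/\sqrt3=\|At\|\le7$, whence $N_1\subset B_{18}$. □

Lemma 2 also gives the classical necessary condition (see [10]), without (a) or (b). Below, $f_x$ and $f_A$ are evaluated at $(x^*(t),A^*,t)$, and $\top$ denotes transposition.

THEOREM 2. *Let $[z^*,A^*]$ minimize $J$ on $\Omega$, let $x^*$ be its curve, and let $v$ solve*

$$\dot v=-f_x^\top v+F'(x^*(t)),\qquad v(T)=0. \tag{5}$$

*Then $\int_0^Tf_A^\top v\,dt=0$.*

*Proof.* Fix $q\in\mathbb R^m$ and let $h$ solve $\dot h=f_xh+f_Aq$, $h(0)=0$. The pairs $[z^*+\alpha\dot h,A^*+\alpha q]$ with $|\alpha|\le1$ have curves $x^*+\alpha h$ and lie in one set $B_R$. By the choice of $h$ and the continuity of $f_x$ and $f_A$, their residuals are $o(\alpha)$ uniformly in $t$. Lemma 2 now gives

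$$0\le\alpha\int_0^T(F'(x^*),h)\,dt+o(\alpha).$$

Since $\alpha$ may have either sign, the integral vanishes. Finally,

$$\frac d{dt}(v,h)=(F'(x^*),h)+(f_A^\top v,q),$$

and $(v,h)=0$ at $t=0$ and at $t=T$. Integration yields $\int_0^T(f_A^\top v,q)\,dt=0$ for every $q$. □

*Remark 1.* In (a) it is equivalent to assume that the functional $J$ is Lipschitz. If $F$ is Lipschitz, this is clear. Conversely, a Lipschitz $J$ has some Lipschitz constant $k$ for the uniform norm. Differentiating $J$ along a constant unit vector $a$ gives $|\int_0^Tt\,(F'(x(t)),a)\,dt|\le k$ for every curve $x$. Taking $x(t)=\xi+e^{-jt}(x_0-\xi)$ and letting $j\to\infty$, we get $|F'(\xi)|\le2k/T^2$ for all $\xi$.

*Remark 2.* Written for the present problem, the assumptions of [2, Theorem 3] imply (b). They provide $\nu,\delta>0$, $c>J^*$ and $\beta\in\mathbb R$ such that $\psi_\nu\ge\beta$ on $X$ and the set $\{\psi_\nu<c,\ \varphi<\delta\}$ is bounded. For $\mu>\nu$, every point of $N_\mu$ satisfies $\psi_\nu<c$ and $(\mu-\nu)\varphi<J^*-\beta$. Hence $N_\mu$ lies in that bounded set when $\mu$ is large.

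*Remark 3.* The argument in [1] rests on its Lemma 2, which claims that the gradient

$$\nabla\varphi=\Big[\,w(t)-\int_t^Tf_x^\top w\,d\tau,\ \ -\int_0^Tf_A^\top w\,dt\,\Big],\qquad w=\frac r{\|r\|},$$

is bounded away from zero outside $\Omega$. This too fails without further assumptions. Take $n=m=T=1$, $x_0=0$, $f=Ax$ with $A>0$, and the curve whose residual is $\varepsilon e^{-At}$, $\varepsilon>0$. The first component of $\nabla\varphi$ is then the constant $(2A/(e^{2A}-1))^{1/2}$, which is small for large $A$. For fixed $A$, the second component tends to zero with $\varepsilon$.

*Remark 4.* Equation (5) differs from (38)–(39) of [1]. The reason is that the gradient of the cost with respect to $z$ is $\int_t^TF'(x(\tau))\,d\tau$, whereas formula (30) of [1] has $F'(x(t))$. The correction is needed. For $n=m=T=1$, $x_0=0$, $f=A$ and $F(x)=(x-1)^2$, the optimal parameter is $A^*=3/2$. The equations of [1] give $v=2-3t$, and then $\int_0^1f_Av\,dt=1/2\ne0$.

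*Remark 5.* The proof of Theorem 1 never varies $A$, uses $F'$ only to supply Lipschitz constants, and uses the particular norm of $r$ only to bound $\int_0^T|r|\,dt$. The theorem therefore remains true if $A$ is restricted to an arbitrary subset of $\mathbb R^m$ (with $\Omega\neq\emptyset$), if the standing assumption $F\in C^1$ is weakened to local Lipschitz continuity, and if $\varphi$ is the $L_p$-norm of $r$, $1\le p\le\infty$. One only has to replace $\sqrt T$ by $T^{1-1/p}$ in $M$, and to take $\lambda_0>KTM$ in case (a).
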